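\documentclass[manuscript,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\Rj}{\mathsf{R}}
\newcommand{\Loss}{\mathsf{Loss}}

\begin{document}
\title{How Forgiving Should a Labor Market Be? Optimal Reputation Thresholds and the Price of Group-Blindness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the labor market model of Hu and Chen, a worker is hired while her fraction of good outcomes stays above a threshold that forgives some bad luck. This forgiveness buffer is justified by the law of the iterated logarithm, an argument designed for agents who never leave. We ask how large the buffer should be when workers exit at a small rate $\lambda$, and whether one buffer can serve groups that exit at different rates. Among decreasing buffers that do not depend on $\lambda$, we show that $\sqrt{p_H(1-p_H)\log t/t}$ is asymptotically optimal, where $t$ is tenure and $p_H$ is the success rate of high effort. Its loss from shirking and rejection has order $\sqrt\lambda\,\log^{1/4}(1/\lambda)$, and we determine the constant. The same order is unavoidable as soon as two otherwise identical groups differ in turnover by any fixed ratio, even if both rates are known, and at the optimum the loss is concentrated in the group with higher turnover. Group-specific buffers lose only order $\sqrt\lambda$, so the price of a group-blind threshold is unbounded. Finally, a simple group-blind lottery, which uses only tenure and reputation, loses order $\sqrt\lambda$ at every exit rate at once. No hiring rule attains a better order.
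\end{abstract}
\maketitle

\section{Introduction}
Automated hiring systems often compress a worker's history into an average and compare it with a cutoff. The cutoff must leave room for bad luck, and whatever room it leaves can also be spent on low effort. Choosing it is therefore a problem of incentives. When one cutoff applies to several social groups, it is also a problem of fairness, since the groups may respond to it differently.

Hu and Chen \cite{hu} place such a cutoff at the center of their dual labor market. Workers enter through a Temporary Labor Market, which is subject to statistical parity, and move on to an unconstrained Permanent Labor Market (PLM). There a worker with a record of length $t$ is hired if her fraction of good outcomes is at least $p_H-\Delta_t$. Following Rubinstein and Yaari \cite{ry}, they allow any \emph{forgiveness buffer} $\Delta_t$ that decreases to zero and stays above the envelope given by the law of the iterated logarithm. Their workers, however, exit at rate $\lambda$. Such workers care when a penalty arrives, so the admissible buffers are not equivalent. Which one is best? And does the PLM treat two groups alike if their careers differ in expected length?

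We answer both questions for small $\lambda$, taking as the loss the share of rounds in which a worker who can afford effort shirks, plus the share in which she is rejected. Write $L=\log(1/\lambda)$. The iterated-logarithm buffer loses at least a negative power of $L$. The best buffer that does not depend on $\lambda$ has a single logarithm, and it loses an explicit constant times $\sqrt\lambda L^{1/4}$ (Theorem~\ref{t:buffer}).

One might attribute the factor $L^{1/4}$ to the designer's ignorance of $\lambda$. It is already present when there are just two exit rates, $\lambda$ and $r\lambda$, and both are known. Any common buffer then either rejects too many long-staying workers or lets the others shirk at a rate of order $(1-r)^{1/4}\sqrt\lambda L^{1/4}$ (Theorem~\ref{t:groups}). Separate buffers achieve order $\sqrt\lambda$, but they require disparate treatment. The conflict disappears if the hard cutoff is given up: one lottery achieves the optimal order $\sqrt\lambda$ for all exit rates, without any group information (Theorem~\ref{t:lottery}).

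Section 2 sets out the model. Section 3 identifies the optimal buffer and compares it with group-aware and randomized hiring. Section 4 discusses the scope of the results, and the Appendix contains the proofs.

\subsection{Related Work}
Much of the later work on long-term fairness studies how selection rules change a group's qualifications \cite{mouzannar,liu}. We study effort after entry. Freund and Hssaine \cite{freund} examine fairness in a repeated incentive problem whose goal is retention. The view that similar individuals should face similar lotteries is due to Dwork et al.\ \cite{dwork}, and Braverman and Garg \cite{braverman} show benefits of randomization in one-shot strategic classification.

Iterated-logarithm tests for repeated moral hazard go back to Radner \cite{radner81} and Rubinstein and Yaari \cite{ry}, who do not discount. Radner's review strategies \cite{radner85} handle discounting by adapting to the discount factor. The closest work on cutoffs is that of Dutta and Radner \cite{dutta}. In a Brownian model with permanent dismissal, they tune a linear cutoff on cumulative output to the discount rate $\lambda$ and bound the loss by $O(\sqrt\lambda\log(1/\lambda))$. Our tuned cutoff in Theorem~\ref{t:groups}(iii) is a relative of theirs, in a market where rejected workers can return. H\"orner and Takahashi \cite{ht} establish the square-root rate for repeated games with public monitoring, and Sugaya and Wolitzky \cite{sw} show that withholding feedback cannot improve its exponent. The lower bound in Theorem~\ref{t:lottery} is a version of this known barrier. The schemes that reach the barrier in those papers depend on the discount factor, whereas our lottery does not.

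Robustness to the agent's patience also motivates Blackwell equilibria \cite{blackwell}. Chassang's calibrated contracts \cite{chassang} obtain square-root guarantees with little knowledge of the environment, using adjustable payments, and Velasevic et al.\ \cite{anytime} link payments to anytime-valid audits. Here the wage is fixed and only hiring can respond. The weakening of incentives as a record lengthens is familiar from Holmstr\"om \cite{holmstrom} and from rating design \cite{aperjis}, and boundaries of order $\sqrt{t\log t}$ appear in sequential testing \cite{robbins}. To our knowledge, the optimal buffer against a strategic worker, the fourth-root law and the resulting price of group-blindness are new.

\section{Model}
We isolate the worker's problem in the PLM of \cite{hu}, holding the wage fixed as their workers do when they plan.

\subsection{General Setup}
In each round $t=1,2,\dots$ a worker privately chooses to \emph{work}, at cost $e>0$, or to \emph{shirk}, at no cost. Her outcome $Y_t\in\{0,1\}$ is good with probability $p=p_H\in(0,1)$ if she works and with probability $p_\rho<p$ if she shirks, where $\rho$ is her qualification status. She and the market both observe outcomes. Her individual reputation is $\Pi_t=(Y_1+\dots+Y_t)/t$. We write
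\[
d=p-p_\rho,\qquad \sigma^2=p(1-p).
\]
A review follows each round. If she passes, she earns the wage premium $w$, and if she is rejected she earns nothing. As in the dynamic program of \cite{hu}, her record continues to grow in either case. She then exits with probability $\lambda$. A Poisson reset of records, which \cite{hu} ties to wage updates, can be included in $\lambda$. The worker maximizes expected wages net of effort costs. Put $c=e/w$, and say that she \emph{can afford effort} if $c<1$.\footnote{Paying the premium one round after the review replaces $c$ by $c/(1-\lambda)$. This changes none of the asymptotic results, because our estimates are uniform for $c$ in compact subsets of $(0,1)$ and of $(1,\infty)$.}

\subsection{Hiring in the Permanent Labor Market}
A \emph{hiring rule} assigns a rejection probability to every finite history of outcomes. The market commits to its rule. A \emph{buffer} is a nonincreasing sequence $\Delta_t\ge0$, and the corresponding \emph{cutoff} rejects exactly when $\Pi_t<p-\Delta_t$. In terms of the \emph{shortfall} $Z_t=t(p-\Pi_t)$ and the \emph{allowance} $b_t=t\Delta_t$, it rejects when $Z_t>b_t$.

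For a given rule and strategy, let
\[
\Sh=\lambda\sum_{t\ge1}(1-\lambda)^{t-1}\Prb(\text{shirks in round }t),\qquad
\Rj=\lambda\sum_{t\ge1}(1-\lambda)^{t-1}\Prb(\text{rejected at review }t),
\]
where probabilities are conditional on survival. These are the shares of such workers who shirk and who are rejected in a steady-state population. The worker's payoff is $\lambda^{-1}\big(w-e+w(c\Sh-\Rj)\big)$, so a best response maximizes $c\Sh-\Rj$. A worker who can afford effort should ideally always work and always be hired, and we define
\[
\Loss=\Sh+\Rj .
\]
All results hold for every best response. Limits are taken as $\lambda\to0$ with the other parameters fixed, and logarithms are natural.

\begin{table}[ht]
\small\centering
\caption{Notation}
\begin{tabular}{l|l}
Symbol & Meaning\\\hline
$\lambda,\ N,\ L$ & exit rate, $1/\lambda$, and $\log(1/\lambda)$\\
$p,\ d,\ \sigma^2$ & success rate of work, drop caused by shirking, and $p(1-p)$\\
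$c$ & effort cost divided by the wage premium\\
$\Pi_t,\ Z_t$ & reputation and shortfall\\
$\Delta_t,\ b_t$ & buffer and allowance\\
$\Sh,\ \Rj$ & steady-state shirking and rejection rates\\
$\Rj_0$ & rejection rate of a worker who always works
\end{tabular}
\end{table}

\section{Results}
\subsection{Best Responses and the Optimal Buffer}
Proposition 1 of \cite{hu} has a worker exert effort in every round when $e\le w(p_H-p_\rho)$. With $\lambda>0$, no buffer makes this exactly optimal. After $t$ good outcomes in a row, a worker is safe for the next $n=\lfloor(1-p)t/p\rfloor$ reviews. One lapse then saves $e$ and costs at most $w(1-\lambda)^n/\lambda$, which is smaller for large $t$. The question is thus how much shirking must be tolerated. Workers who cannot afford effort are easily dealt with.

\begin{prop}\label{p:screen}
Suppose that a rule rejects with certainty whenever $Z_t>\sqrt{tL}+t^{3/4}$. Then a best-responding worker with $c>1$ passes a share $1-\Rj=O(\lambda L)$ of reviews.
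\end{prop}

The rules constructed in our three theorems all satisfy this hypothesis, and $\lambda L$ is negligible beside the losses below. From now on $0<c<1$. Define
\[
\Xi(\lambda)=K\,\frac{\sigma}{d}\,\sqrt\lambda\,\log^{1/4}(1/\lambda),\qquad K=\frac{4\,\Gamma(7/4)}{6^{3/4}}\approx0.959 .
\]

\begin{thm}\label{t:buffer}
\leavevmode
\begin{enumerate}
\item[(i)] Under the buffer $\Delta^*_t=\sigma\sqrt{\log(1+t)/t}$, we have $\Sh\sim\Xi(\lambda)$ and $\Rj=o(\Xi(\lambda))$.
\item[(ii)] Every buffer that does not depend on $\lambda$ has $\limsup_{\lambda\to0}\Loss/\Xi(\lambda)\ge1$, even if it is tailored to $c$ and $d$.
\end{enumerate}
\end{thm}

The optimal buffer depends only on $p_H$, so it is optimal for all effort costs and both qualification statuses at once. To leading order, its loss does not depend on the wage or on the cost of effort.

The following informal calculation shows where the fourth root comes from. Suppose a worker of tenure $sN$ lets her shortfall rise to $y\sigma\sqrt N L^{1/4}$ and then works. The probability that she survives to tenure $vN$ and is rejected there is roughly
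\[
\sqrt\lambda\;\exp\Big(-v-\frac{sL}{2v}+\frac{yL^{3/4}}{\sqrt v}\Big).
\]
Shirking stops paying when this risk reaches about $\sqrt\lambda$ for some $v$. The three terms in the exponent balance at $v$ of order $\sqrt L$, and their maximum over $v$ vanishes when $y=4(s/6)^{3/4}$. She therefore shirks until her shortfall reaches this curve. Averaging the curve over an exponentially distributed $s$ gives $K$. What disciplines her is a rare rejection at a tenure about $\sqrt L$ times the length of a typical career.

Both the shape of $\Delta^*$ and its coefficient matter.

\begin{prop}\label{p:other}
Let $a>0$.
\begin{enumerate}
\item[(i)] If $\Delta_t=\sqrt{a\log\log t/t}$ for large $t$, then $\Rj\ge L^{-a/(2\sigma^2)-o(1)}$.
\item[(ii)] If $\Delta_t=a\Delta_t^*$ with $a<1$, then $\Rj\ge\lambda^{a^2/2+o(1)}$.
\item[(iii)] If $\Delta_t=a\Delta_t^*$ with $a>1$, then $\Sh=\Omega(\sqrt{\lambda L})$.
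\end{enumerate}
\end{prop}

\subsection{Comparison with Group-Aware and Randomized Hiring}
We now extend the model to two groups that differ only in turnover. Group $\mu$ exits at rate $\lambda$ and group $\nu$ at rate $r\lambda$, for a fixed $r\in(0,1)$. The designer knows all the parameters, and buffers may depend on them. A buffer is \emph{group-blind} if it applies to both groups.

\begin{thm}\label{t:groups}
\leavevmode
\begin{enumerate}
\item[(i)] Every group-blind buffer with $\Rj^\nu\le\sqrt\lambda L$ has $\Sh^\mu\ge(1-o(1))(1-r)^{1/4}\,\Xi(\lambda)$.
\item[(ii)] The group-blind buffer
\[
\Delta_t=\sigma\sqrt{\Lambda_t/t},\qquad \Lambda_t=L+2\log L-2\min\{r\lambda t,\,L^{2/3}\},
\]
has $\Loss^\mu\sim(1-r)^{1/4}\,\Xi(\lambda)$ and $\Loss^\nu=o(\Xi(\lambda))$.
\item[(iii)] There are group-specific buffers under which both losses are $O(\sqrt\lambda)$.
\end{enumerate}
\end{thm}

Suppose that both groups have fixed positive population shares and that group $\mu$ has share $m$. Since $\sqrt\lambda L$ is much larger than $\Xi(\lambda)$, parts (i) and (ii) show that the least population loss of a group-blind buffer is asymptotic to $m(1-r)^{1/4}\Xi(\lambda)$. By part (iii) and the lower bound in Theorem~\ref{t:lottery}, the least loss of group-specific buffers is $\Theta(\sqrt\lambda)$. The price of group-blindness is therefore $\Theta(\log^{1/4}(1/\lambda))$, however close $r$ is to $1$.

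The reason is that the threat which disciplines group $\mu$ lies at long tenures, and the workers who actually reach those tenures belong mostly to group $\nu$. The cutoff can tighten only as fast as group $\nu$ thins out. In the calculation above, this replaces the term $-v$ by $-(1-r)v$.

The trade-off also reaches the collective reputations of \cite{hu}. Among these workers, a group's share of good outcomes is $p-d\Sh$. Under the optimal blind buffer in (ii), group $\mu$ trails group $\nu$ in this share by
\[
(1+o(1))\,K\sigma(1-r)^{1/4}\sqrt\lambda\,L^{1/4},
\]
although the groups have the same abilities, qualifications and wage.

Our last result shows that group information is not needed to attain the optimal order.

\begin{thm}\label{t:lottery}
\leavevmode
\begin{enumerate}
\item[(i)] The rule that rejects at review $t$ with probability $\min\{1,\ \sqrt t\,(p-\Pi_t)_+^2\}$ satisfies, for every $\lambda\in(0,1)$,
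\[
\Loss\le\frac{23}{(1-c)^2d^2}\,\sqrt\lambda .
\]
\item[(ii)] For $\lambda\le1/2$, every hiring rule, even one that depends on all parameters and on the order of outcomes, satisfies
\[
\Loss\ge\min\Big\{\frac1{16},\ \frac{c\,\sigma^2}{34\,d}\sqrt\lambda\Big\}.
\]
\end{enumerate}
\end{thm}

The lottery imposes a small risk at ordinary tenures, and the marginal penalty grows with the shortfall. Each worker drifts to the shortfall at which this penalty offsets her own cost of effort. The rule never needs to know where that point is.

\section{Discussion}
Parity at entry equalizes who joins a labor market. Our results concern the evaluation that follows. A hard threshold applied uniformly creates different incentives for workers with different horizons, and it records the difference as a gap in performance. Making rejection a continuous function of reputation, in the spirit of individual fairness \cite{dwork}, does not equalize the groups exactly. It does reduce each group's loss to the order it would have under the best rule designed for that group alone.

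The separation is asymptotic and grows slowly, so we do not claim that the lottery outperforms $\Delta^*$ at any particular realistic exit rate. The lower bounds for cutoffs use the requirement of \cite{hu} that the buffer be monotone, and they do not cover oscillating cutoffs. We have also assumed commitment, a fixed wage, and records that keep growing after a rejection. It remains open how much the feedback from collective reputation to investment costs amplifies the gap found here.

\section*{Appendix}
\subsection*{Preliminaries}
Put $\delta=1-\lambda$ and $b_0=0$. Let play continue forever, and let $T$ be independent of it with $\Prb(T=t)=\lambda\delta^{t-1}$. Then $\E T=N$, $\E T^2\le2N^2$ and, splitting the sum at $N$, $\E T^{-1/2}\le3\sqrt\lambda$.

Let $A_t$ and $U_t$ count the shirking rounds and the rejections up to time $t$. The process $M_t=Z_t-dA_t$ is a martingale whose increments have conditional variance at most $1/4$. Doob's inequality gives $\E M_t^*\le\sqrt t$ for $M_t^*=\max_{j\le t}|M_j|$. Hence, for every strategy,
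\begin{equation}\label{e:id}
\Sh=\lambda\E A_T=\frac\lambda d\,\E Z_T,\qquad \Rj=\lambda\E U_T,\qquad \E M_T^*\le\sqrt N .
\end{equation}
Comparing a best response with always working gives
\begin{equation}\label{e:br}
\Rj\le c\Sh+\Rj_0 .
\end{equation}

Generate the outcomes from independent uniform variables $\xi_t$, with round $t$ good when $\xi_t$ is below the chosen success probability. Let $X_t=pt-\sum_{j\le t}\mathbf 1\{\xi_j\le p\}$ be the shortfall under constant work. For $u\ge t$,
\begin{equation}\label{e:couple}
Z_u-Z_t\ge X_u-X_t ,
\end{equation}
with equality if she works in rounds $t+1,\dots,u$. The right side is independent of play up to time $t$. In particular $\Rj\ge\Rj_0$ under every cutoff.

We use two standard tail bounds. The maximal Bernstein inequality \cite{freedman} states that, for $x>0$,
\begin{equation}\label{e:bern}
\Prb\Big(\max_{k\le n}X_k\ge x\Big)\le\exp\Big(-\frac{x^2}{2(\sigma^2n+x/3)}\Big).
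\end{equation}
Cram\'er's moderate deviation theorem \cite[XVI.7]{feller} gives a constant $c_0>0$ such that, for all large $n$ and $0\le x\le n^{1/7}$,
\begin{equation}\label{e:cramer}
\Prb\big(X_n>x\sigma\sqrt n\big)\ge\frac{c_0}{1+x}\,e^{-x^2/2}.
\end{equation}

Finally, put $D=\sigma\sqrt N L^{1/4}$, so that $\Xi=K\lambda D/d$. For $\theta,s>0$ let
\begin{equation}\label{e:g}
g_\theta(s)=\min_{z>0}\ \sqrt z\,\Big(\theta z+\frac s{2z}\Big)=4\theta^{1/4}(s/6)^{3/4}.
\end{equation}
The minimum is attained at $z=\sqrt{s/(6\theta)}$, and $\int_0^\infty e^{-s}g_\theta(s)\,ds=K\theta^{1/4}$.

\subsection*{Four Lemmas}
The first lemma shows that shirking beyond the allowance is paid for in rejections.

\begin{lem}\label{l:over}
Let $b_t$ be nondecreasing, and suppose that the rule rejects with certainty when $Z_t>b_t$. Then every strategy satisfies
\[
\Sh\le\frac\lambda d\,\E\min\{Z_T,b_T\}+\Rj+\frac2d\sqrt\lambda .
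\]
\end{lem}
\begin{proof}
Suppose $Z_t>b_t$, and let $t'<t$ be the last time with $Z_{t'}\le b_{t'}$, which exists because time $0$ qualifies. Reviews $t'+1,\dots,t$ are all rejections, so $A_t-A_{t'}\le U_t$. Thus $Z_t-b_t\le Z_t-Z_{t'}\le dU_t+2M_t^*$. It follows that $Z_t\le\min\{Z_t,b_t\}+dU_t+2M_t^*$ in all cases. Apply \eqref{e:id}.
\end{proof}

For $r\in[0,1)$ and a family of cutoffs indexed by $\lambda$, consider the following conditions, where $C\ge0$ is a constant:
\begin{align}
b_u^2&\ge\sigma^2u\,(L-2r\lambda u-C\log L)&&\text{for }N/L\le u\le NL,\tag{Lo$_r$}\\
b_u^2&\le\sigma^2u\,(L-2r\lambda u+C\log L)&&\text{for }NL^{1/3}\le u\le NL^{2/3}.\tag{Up$_r$}
\end{align}
The second lemma is the only place where monotonicity of $\Delta_t$ is used.

\begin{lem}\label{l:lenient}
Let $\lambda$ be sufficiently small and $1/L\le r<1$. If a buffer has $\Rj_0\le\sqrt\lambda L$ at exit rate $r\lambda$, then it satisfies \textup{(Lo$_r$)} with $C=10$.
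\end{lem}
\begin{proof}
Suppose that the inequality fails at $u$. Then $\Lambda=L-2r\lambda u-10\log L$ is positive and $b_u<\sigma\sqrt{u\Lambda}$. For $u\le u'\le u+N/L^2$ we have $u'/u\le1+1/L$, so monotonicity gives
\[
b_{u'}\le u'b_u/u<\sigma\sqrt{u'(\Lambda+1)} .
\]
By \eqref{e:cramer}, each of these reviews rejects a constant worker with probability $\Omega(L^{-1/2}e^{-\Lambda/2})$. At exit rate $r\lambda$ their total weight is $\Omega(rL^{-2}e^{-r\lambda u})$. Therefore $\Rj_0=\Omega(rL^{5/2}\sqrt\lambda)=\Omega(L^{3/2}\sqrt\lambda)$, a contradiction.
\end{proof}

\begin{lem}\label{l:lower}
Fix $r\in[0,1)$ and put $\theta=1-r$. Under \textup{(Lo$_r$)}, every best response at exit rate $\lambda$ satisfies
\begin{equation}\label{e:value}
c\Sh-\Rj\ge(1-o(1))\,c\,\theta^{1/4}\Xi-\Rj_0 .
\end{equation}
Since $\Rj\ge\Rj_0$, it follows that $\Sh\ge(1-o(1))\theta^{1/4}\Xi$.
\end{lem}
\begin{proof}
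Fix $\epsilon\in(0,1)$ and $0<s_1<\dots<s_{k+1}$. Put $t_j=\lceil s_jN\rceil$ and $y_j=(1-\epsilon)g_\theta(s_j)$. Consider the strategy that shirks in round $t+1$ exactly when $t_j\le t<t_{j+1}$ and $Z_t<y_jD$ for some $j\le k$. Denote its rates by $\Sh'$ and $\Rj'$.

\emph{Shirking.} Let $n=\lceil y_kD/d\rceil=o(N)$. Either she shirks in all $n$ rounds after $t_j$, or $Z_t\ge y_jD$ for some $t\in[t_j,t_j+n)$. In both cases $dA_{t_j+n}\ge y_jD-M^*_{t_{k+1}}$. Now $A_t$ is nondecreasing and $\E M^*_{t_{k+1}}=O(\sqrt N)=o(D)$, so \eqref{e:id} gives
\begin{equation}\label{e:riemann}
\Sh'\ge\frac{\lambda D}d\Big(\sum_{j\le k}y_j\big(e^{-s_j}-e^{-s_{j+1}}\big)-o(1)\Big).
\end{equation}

\emph{Rejection.} Suppose she is rejected at review $u$. If she has never shirked, then $X_u>b_u$. Otherwise, let $t'\le u$ be her last shirking round, with $t_j<t'\le t_{j+1}$. Then $Z_{t'}<y_jD+1$ and $Z_u=Z_{t'}+X_u-X_{t'}$. Hence
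\[
\Rj'\le\Rj_0+\sum_{j\le k}\sum_{u>t_j}\lambda\delta^{u-1}q_{j,u},\qquad
q_{j,u}=\Prb\Big(\max_{t_j<t'\le u}(X_u-X_{t'})>b_u-y_jD-1\Big).
\]
Fix $j$ and write $u=vN$. The terms with $v>L/2+\log L$ have total weight $O(\sqrt\lambda/L)$. For the other terms, $v\ge s_j$ and $\Lambda=L-2rv-C\log L$ lies in $[\theta L/2,L]$. By (Lo$_r$),
\[
b_u-y_jD-1\ge x:=\sigma\sqrt N\big(\sqrt{v\Lambda}-y'L^{1/4}\big),\qquad y'=y_j+1/D,
\]
and $0<x\le\sqrt N L$. Thus $\sigma^2(u-t_j)+x/3\le\sigma^2N(v-s')$, where $s'=s_j-L/(3\sigma^2\sqrt N)$. Applying \eqref{e:bern} to the time-reversed walk gives
\[
-\log q_{j,u}\ge\frac{(\sqrt{v\Lambda}-y'L^{1/4})^2}{2(v-s')}
\ge\frac12\Big(\Lambda-\frac{2y'L^{3/4}}{\sqrt v}\Big)\Big(1+\frac{s'}v\Big).
\]
The first bracket on the right is positive and equals $L-2rv-O(L^{3/4})$. Substituting $v=z\sqrt L$, we obtain, uniformly in $u$,
\[
v-\log q_{j,u}\ge\frac L2+\sqrt L\,\Big(\theta z+(1-o(1))\frac{s_j}{2z}-\frac{y'}{\sqrt z}\Big)-O(\log L).
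\]
By \eqref{e:g}, $y'/\sqrt z\le(1-\epsilon+o(1))\big(\theta z+s_j/(2z)\big)$. The coefficient of $\sqrt L$ is therefore at least $\frac\epsilon2\big(\theta z+s_j/(2z)\big)\ge\frac\epsilon2\sqrt{2\theta s_j}$. So $\delta^{u-1}q_{j,u}\le\sqrt\lambda\,e^{-\Omega(\sqrt L)}$. There are at most $NL$ such terms, and we conclude that $\Rj'\le\Rj_0+o(\sqrt\lambda)$.

A best response has $c\Sh-\Rj\ge c\Sh'-\Rj'$. The sum in \eqref{e:riemann} can be made arbitrarily close to $K\theta^{1/4}$ by the choice of $\epsilon$ and of the $s_j$. This proves \eqref{e:value}.
\end{proof}

\begin{lem}\label{l:upper}
Fix $r\in[0,1)$ and put $\theta=1-r$. Suppose that \textup{(Up$_r$)} holds, that $b_t$ is nondecreasing with $b_t^2\le t(L+\log(1+t))$, and that $\Rj_0=O(\sqrt\lambda)$. Then every best response at exit rate $\lambda$ satisfies
\[
\Sh\le(1+o(1))\,\theta^{1/4}\Xi+\Rj .
\]
If \textup{(Lo$_r$)} also holds, then $\Rj=o(\Xi)$ and $\Sh\sim\theta^{1/4}\Xi$.
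\end{lem}
\begin{proof}
We have $\E b_T^2=O(NL)$. Lemma~\ref{l:over} and \eqref{e:br} then give $(1-c)\Rj=O(\sqrt{\lambda L})$, so $\Rj\le\sqrt\lambda L$ for small $\lambda$. We show that such a low rejection rate confines the shortfall.

Fix $\epsilon>0$. For $t\le N\log L$ put
\[
s=\lambda t+\epsilon,\qquad z=\sqrt{s/(6\theta)},\qquad y=g_\theta(s)+\epsilon .
\]
Then $s,z,y=O(\log L)$ and $1/z=O(1)$, uniformly in $t$. Consider the reviews $u=vN$ with $z\sqrt L\le v\le z\sqrt L+1$. They come after $t$ and lie in the range of (Up$_r$). Put $\Lambda=L-2rv+C\log L$ and
\[
x=\frac{\sqrt{v\Lambda}-yL^{1/4}}{\sqrt{v-\lambda t}}\sim\sqrt L .
\]
By \eqref{e:couple} and \eqref{e:cramer}, conditional on $Z_t>yD$, review $u$ rejects with probability at least $c_0e^{-x^2/2}/(1+x)$. Expanding, with $v=z\sqrt L+O(1)$,
\begin{align*}
\frac{x^2}2&\le\frac12\Big(\Lambda-2yL^{1/4}\sqrt{\Lambda/v}+\frac{y^2\sqrt L}v\Big)\Big(1-\frac sv\Big)^{-1}\\
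&=\frac L2+\sqrt L\,\Big(-rz+\frac s{2z}-\frac y{\sqrt z}\Big)+O(L^{1/4}).
\end{align*}
Since $z$ attains the minimum in \eqref{e:g},
\[
v+\frac{x^2}2\le\frac L2-\epsilon\sqrt{L/z}+O(L^{1/4})\le\frac L2-2L^{1/3}.
\]
There are at least $N-1$ such reviews, each of weight at least $\lambda e^{-v}/2$. Hence $\Rj\ge\Prb(Z_t>yD)\sqrt\lambda\,e^{L^{1/3}}$, and so $\Prb(Z_t>yD)\le Le^{-L^{1/3}}$. It follows that $\E\min\{Z_t,b_t\}\le yD+\sqrt N$ for all $t\le N\log L$.

For larger tenures, the Cauchy--Schwarz inequality gives
\[
\E\big[b_T\mathbf 1\{T>N\log L\}\big]=O(\sqrt{NL})\cdot O(L^{-1/2})=O(\sqrt N).
\]
Therefore
\[
\E\min\{Z_T,b_T\}\le D\,\big(\E g_\theta(\lambda T+\epsilon)+\epsilon\big)+O(\sqrt N).
\]
The variable $\lambda T$ converges in law to a unit exponential and has bounded second moment. Apply Lemma~\ref{l:over}, let $\lambda\to0$, and then let $\epsilon\to0$. This proves the first claim.

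If (Lo$_r$) holds, substituting the first claim into \eqref{e:value} gives $(1-c)\Rj\le o(\Xi)+\Rj_0=o(\Xi)$. The upper and lower bounds on $\Sh$ then match.
\end{proof}

\subsection*{Proof of Proposition \ref{p:screen}}
Let $b_t=\sqrt{tL}+t^{3/4}$, choose $\epsilon>0$ with $1-\epsilon>1/c$, and put
\[
J=\frac1d\sup_{t\ge0}\,(b_t-M_t-\epsilon dt)\ge0 .
\]
We have $\sup_t(b_t-\epsilon dt/2)=O(L)$. Azuma's inequality and a union bound give $\E\sup_t(-M_t-\epsilon dt/2)=O(1)$. So $\E J=O(L)$.

Let $t'$ be the last review up to time $t$ that she passes, or $0$ if there is none. Then $dA_{t'}\le b_{t'}-M_{t'}$, so $A_{t'}\le J+\epsilon t'$. Hence
\[
t-A_t\ge t'-A_{t'}\ge(1-\epsilon)t'-J\ge(1-\epsilon)(t-U_t)-J .
\]
Taking $t=T$ and using \eqref{e:id} yields $1-\Sh\ge(1-\epsilon)(1-\Rj)-\lambda\E J$. Never working has a nonnegative payoff, so a best response satisfies $c(1-\Sh)\le1-\Rj$. Thus $(1-\epsilon-1/c)(1-\Rj)\le\lambda\E J$. \qed

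\subsection*{Proof of Theorem \ref{t:buffer}}
(i) The allowance $b^*_t=\sigma\sqrt{t\log(1+t)}$ is increasing, and $\Delta_t^*$ is decreasing. For $N/L\le u\le NL$ we have $\log(1+u)=L+O(\log L)$, so (Lo$_0$) and (Up$_0$) hold. By \eqref{e:bern}, $\Prb(X_t>b_t^*)=O(t^{-1/2})$, and hence $\Rj_0=O(\E T^{-1/2})=O(\sqrt\lambda)$. Apply Lemma~\ref{l:upper} with $r=0$.

(ii) We may assume that $\Loss=O(\Xi(\lambda))$, since otherwise the limit superior is infinite. At exit rate $\lambda/L$ the buffer then has $\Rj_0\le\Loss=O(\Xi(\lambda/L))$, which is below $\sqrt\lambda L$ for small $\lambda$. Lemma~\ref{l:lenient} gives (Lo$_{1/L}$). This implies (Lo$_0$), because $2\lambda u/L\le2$ for $u\le NL$. Lemma~\ref{l:lower} now gives $\Sh\ge(1-o(1))\Xi(\lambda)$. \qed

\subsection*{Proof of Proposition \ref{p:other}}
For (i) and (ii), use $\Rj\ge\Rj_0$ and apply \eqref{e:cramer} to the reviews $N\le t\le2N$, whose total weight is bounded away from zero. At these reviews $b_t^2/(\sigma^2t)$ equals $(a/\sigma^2)\log L+o(1)$ in case (i) and $a^2L+O(1)$ in case (ii).

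For (iii), consider shirking in exactly the $n=\lfloor(a-1)\sigma\sqrt{NL}\rfloor$ rounds that follow round $\lceil N\rceil$. Then $Z_u=X_u$ for $u\le N$. For $u>N$ we have $Z_u\le X_u+n$ and $ab_u^*-n\ge b_u^*$. A rejection at $u$ therefore requires $X_u>b_u^*$, so this strategy has $\Rj'=O(\sqrt\lambda)$. It also has $\Sh'=\Omega(\lambda n)=\Omega(\sqrt{\lambda L})$. A best response satisfies $c\Sh\ge c\Sh'-\Rj'$. \qed

\subsection*{Proof of Theorem \ref{t:groups}}
(i) At exit rate $r\lambda$ we have $\Rj_0\le\Rj^\nu\le\sqrt\lambda L$. Lemma~\ref{l:lenient} gives (Lo$_r$), and Lemma~\ref{l:lower} applies to group $\mu$.

(ii) For small $\lambda$, the sequence $\Lambda_t$ is nonincreasing and lies in $[L/2,2L]$. The function $t\Lambda_t$ has slope at least $\Lambda_t-2L^{2/3}>0$. So $\Delta_t$ is a buffer, $b_t$ is increasing, and $b_t^2\le tL$.

For $t\ge N^{1/4}$, \eqref{e:bern} gives
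\[
\Prb(X_t>b_t)=O(e^{-\Lambda_t/2})=O\Big(\frac{\sqrt\lambda}L\,e^{\min\{r\lambda t,\,L^{2/3}\}}\Big).
\]
At either exit rate, $\E e^{\min\{r\lambda T,\,L^{2/3}\}}=O(L^{2/3})$, and the reviews $t<N^{1/4}$ have weight at most $\lambda^{3/4}$. Thus $\Rj_0=O(\sqrt\lambda)$ for both groups.

Conditions (Lo$_r$) and (Up$_r$) hold by construction, so Lemma~\ref{l:upper} gives the claim for group $\mu$. For group $\nu$, write $\lambda'=r\lambda$ and $L'=\log(1/\lambda')=L+O(1)$. Whenever $\lambda'u\le(L')^{2/3}$ we have $\Lambda_u\le L'-2\lambda'u+O(\log L')$. So at exit rate $\lambda'$, condition (Up$_{r'}$) holds for every fixed $r'<1$. Lemma~\ref{l:upper} and \eqref{e:br} give
\[
(1-c)\Sh^\nu\le(1+o(1))(1-r')^{1/4}\,\Xi(\lambda')+O(\sqrt\lambda).
\]
Letting $r'\to1$ shows that $\Sh^\nu=o(\Xi(\lambda))$. By \eqref{e:br}, the same holds for $\Rj^\nu$.

(iii) It suffices to treat one known exit rate $\lambda$. Let $\alpha>0$ solve $\delta\,\E e^{\alpha X_1}=1$, so that $\alpha\sim\sqrt{2\lambda}/\sigma$. Put
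\[
\bar b=\frac L{2\alpha},\qquad b_t=\min\{\sqrt{tL},\ \bar b\}.
\]
Then $b_t$ is nondecreasing and $b_t/t$ is decreasing.

For $x\ge0$, let $\tau_x$ be the first $n$ with $X_n>x$. The martingale $\delta^ne^{\alpha X_n}$ is bounded up to time $\tau_x$ and tends to zero on the event $\{\tau_x=\infty\}$. Optional stopping gives
\[
e^{-\alpha(x+1)}\le\E\delta^{\tau_x}\le e^{-\alpha x}.
\]
Together with Hoeffding's inequality, this yields
\[
\Rj_0\le\Prb\big(X_T>\sqrt{TL}\big)+\Prb(T\ge\tau_{\bar b})\le\lambda^2+\sqrt\lambda/\delta .
\]
By the strong Markov property, for small $\lambda$ and all $x\ge0$,
\[
\Prb(X_T>x)\ge\E\delta^{\tau_x}\cdot\lambda\sum_{n\ge0}\delta^n\Prb(X_n\ge0)\ge\tfrac14e^{-\alpha x},
\]
since $\lambda\sum_n\delta^n\Prb(X_n\ge0)\to1/2$ by the central limit theorem.

Fix $t$ and put $V_t=\min\{Z_t,\bar b\}$. By \eqref{e:couple}, the worker is rejected at review $t+n$ whenever $X_{t+n}-X_t>\bar b-V_t$. Therefore
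\[
\Rj\ge\tfrac14\delta^t\,\E e^{-\alpha(\bar b-V_t)}\ge\tfrac14\delta^t\sqrt\lambda\,e^{\alpha\E V_t},
\]
by Jensen's inequality. Take logarithms and average over $t=T$. With $\varrho=\Rj/\sqrt\lambda$, this gives $\alpha\,\E\min\{Z_T,b_T\}\le\log(4\varrho)+2$. Lemma~\ref{l:over} then yields
\[
\Sh\le\Rj+O(\sqrt\lambda)\big(1+\log(1+\varrho)\big).
\]
By \eqref{e:br}, $(1-c)\varrho=O(1+\log(1+\varrho))$. Hence $\varrho=O(1)$, and both $\Rj$ and $\Sh$ are $O(\sqrt\lambda)$. \qed

\subsection*{Proof of Theorem \ref{t:lottery}}
(i) Put $b_t=t^{3/4}$ and $V_t=(\min\{Z_t,b_t\})_+$. The rejection probability is $h_t=V_t^2/t^{3/2}$, which equals $1$ when $Z_t>b_t$. Under constant work, $\E h_t\le\sigma^2t^{-1/2}$, so $\Rj_0\le\frac34\sqrt\lambda$. For $\eta=(1-c)/2$, the inequality of arithmetic and geometric means gives
\[
\frac\lambda d\,V_t\le\eta h_t+\frac{\lambda^2t^{3/2}}{4\eta d^2}.
\]
Since $\E T^{3/2}\le2N^{3/2}$, Lemma~\ref{l:over} yields
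\[
\Sh\le(1+\eta)\Rj+\frac{3\sqrt\lambda}{(1-c)d^2}.
\]
Now $1-c(1+\eta)\ge(1-c)/2$, so \eqref{e:br} gives $\Rj\le8\sqrt\lambda/((1-c)^2d^2)$. Substituting back gives $\Sh\le15\sqrt\lambda/((1-c)^2d^2)$.

(ii) A randomized best response is a mixture of deterministic ones, so we may assume that effort is a function of past outcomes. Let $h_t$ be the rejection probability at review $t$, and put
\[
Q=\lambda\sum_{t\ge1}\delta^{t-1}\big(c\,\mathbf 1\{\text{shirks in round }t\}-h_t\big),\qquad Q_t=\E[Q\mid Y_1,\dots,Y_t].
\]
The martingale $Q_t$ satisfies $\E|Q_t|\le\E|Q|\le\Loss$.

Consider a history of positive probability at which she works in round $t$. Let $Q^+$ and $Q^-$ be the values of $Q_t$ after a good and a bad outcome. She could shirk once and then continue as planned, so optimality requires $d(Q^+-Q^-)\ge c\lambda\delta^{t-1}$. As $\min\{p,1-p\}\ge\sigma^2$, every working round has
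\[
|Q_t-Q_{t-1}|\ge c\sigma^2\lambda\delta^{t-1}/d .
\]
Let $n=\lceil N\rceil$. For $t\le n$ we have $\delta^{t-1}\ge1/4$. If $\Sh\le1/16$, then $\E A_n\le4N\Sh\le n/4$, so with probability at least $1/2$ she works in at least $n/2$ of the first $n$ rounds. On that event,
\[
\Big(\sum_t(Q_t-Q_{t-1})^2\Big)^{1/2}\ge x:=\frac{c\sigma^2\sqrt\lambda}{4\sqrt2\,d}.
\]
Burkholder's weak-type inequality \cite{burkholder} states that the square function of a martingale is at least $x$ with probability at most $3\sup_t\E|Q_t|/x$. Hence $\Loss\ge x/6\ge c\sigma^2\sqrt\lambda/(34d)$. \qed

\end{document}
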